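\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{A Short Consistency Proof for the Sylvester Graphical Lasso,\\ with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the consistency theorem of Wang, Jang and Hero for the Sylvester graphical lasso (SyGlasso). That theorem cannot be proved as stated, because it is false: under the Sylvester model, the score of the pseudolikelihood has nonzero mean as soon as the graph has an edge. We give counterexamples and a short proof of a corrected theorem. The correction keeps all three conclusions (existence, the $\ell_2$ error bound and sign recovery) and needs fewer samples. It takes the population minimizer as the target, bounds the penalties from below, and imposes incoherence jointly over the modes. The proof uses Bernstein's inequality and two linear combinations of the optimality conditions. The same argument shows that restoring the full log-determinant gives a consistent estimator of the true Sylvester factors.
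\end{abstract}

\section{Introduction}
\citet{wjh}, abbreviated WJH below, model tensor data by a precision matrix whose square root is a Kronecker sum of sparse factors. They estimate the factors by an $\ell_1$-penalized pseudolikelihood. Their main result, Theorem~3.3, asserts that a minimizer exists, that every minimizer is close to the true parameter, and that it has the correct signs when the signals are strong enough. A version of it reappears in \citet[Theorem~4.1]{wh}.

Their argument follows the analysis of SPACE by \citet{peng}, on which the theory of CONCORD \citep{khare} is also modeled. It uses four lemmas to study a problem restricted to the true support, refers to \citet{peng} for the remainder terms in a dual feasibility bound, and then transfers the conclusions to the unrestricted problem. For a separable matrix model, \citet{kimpark} bound the estimation error of a related estimator directly, but their theorem does not address signs.

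\medskip\noindent\textbf{What must be corrected:}
The proof of Lemma~B.2 in WJH takes the residual at each node to be uncorrelated with the other nodes. This holds when the precision matrix is itself a Kronecker sum, but not when it is the square of one. Example~\ref{ex:bias} gives Gaussian Sylvester data for which both the error bound and sign recovery fail with probability tending to one. The penalty level and the incoherence condition also need changes (Examples~\ref{ex:penalty} and~\ref{ex:joint}). So we do not prove the printed statement. We prove its conclusions after these three corrections. We know of no earlier account of these problems.

\medskip\noindent\textbf{The short proof:}
We work with an arbitrary minimizer of the unrestricted problem. Testing its optimality conditions against the estimation error gives the $\ell_2$ bound. Testing them against the part of the error orthogonal to the true edges gives the signs. The two steps are linked by one observation. The Kronecker structure bounds the noise in the gradient uniformly over a ball of constant radius, and the signal strength condition already places the estimator in that ball. We therefore need no restricted estimator, no dual certificate and no remainder expansion.

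The other ingredients are known. The first test is the cone argument of \citet{brt}. The second adapts the noiseless argument of \citet[Lemmas~6.1 and~6.2]{vdgb}, with the projection taken under the population covariance as in \citet{wainwright}. Our curvature lemma is the usual net argument for sparse vectors \citep{mpt,zhou}. Weighting each penalty by the number of fibers follows \citet{teralasso}.

\subsection*{Notations}
The tensors have size $m_1\times\dots\times m_K$, with all $m_k\ge2$. Put $p=\prod_km_k$, $d_k=p/m_k$ and $d=\min_kd_k$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For symmetric $p\times p$ matrices, $\ip UV_A=\tr(UAV)$ is a symmetric bilinear form in $U,V$.

An index $e=(k,\{i,j\})$, $i\ne j$, is a possible edge in mode $k$. Let $E_e$ be the adjacency matrix of this single edge, tensored with the identity in the other modes. The matrices $E_e$ have zero diagonals and disjoint supports, so there are at most $p(p-1)/2$ of them. For $e$ in mode $k$, the matrix $E_e^2$ is a diagonal projection of rank $2d_k$. Thus $\|E_e\|_*=2d_k$ and $w_e:=\|E_e\|_F=\sqrt{2d_k}$. With $B(u)=\sum_eu_eE_e$,
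\begin{equation}\label{eq:kron}
\|B(u)\|_F^2=\sum_ew_e^2u_e^2\ge2d\|u\|_2^2,
\qquad
\sum_{e\text{ in mode }k}E_e^2=(m_k-1)I .
\end{equation}
The second identity holds because each vertex lies in $m_k-1$ pairs.

\section{Sylvester Graphical Lasso}
Let $\bar M=\bar\Psi_1\oplus\dots\oplus\bar\Psi_K$ be a Kronecker sum of positive definite factors. As in the analysis of WJH, its diagonal part $W$ is known. Put $M(\beta)=W+B(\beta)$. Then $\bar M=M(\bar\beta)$, where $\bar\beta$ lists the off-diagonal entries of the factors.

The vectorized observations $x_1,\dots,x_N$ are independent copies of a centered vector $x$ with covariance $\Sigma$, and $S=N^{-1}\sum_ix_ix_i^T$. The \emph{Sylvester model} is $\Sigma=\bar M^{-2}$. The \emph{Kronecker sum (KS) model} of \citet{kalaitzis} and \citet{teralasso} is $\Sigma=\bar M^{-1}$. After terms free of $\beta$ are dropped, the SyGlasso problem is
\begin{equation}\label{eq:obj}
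\min_\beta\ \tfrac12\ip{M(\beta)}{M(\beta)}_S+\sum_e\lambda_e|\beta_e|,
\end{equation}
where $\lambda_e=\lambda_k>0$ for $e$ in mode $k$. We count each unordered pair once; counting it twice changes only constants.

\subsection{The target of estimation}
The expected loss $\frac12\ip{M(\beta)}{M(\beta)}_\Sigma$ is a strictly convex quadratic. Let $\beta^*$ be its minimizer and $M^*=M(\beta^*)$. They are characterized by
\begin{equation}\label{eq:pop}
\ip{E_e}{M^*}_\Sigma=0\quad\text{for all }e .
\end{equation}
The centering of the score used by WJH is exactly the statement $\beta^*=\bar\beta$.

\begin{proposition}\label{prop:target}
In the KS model, $\beta^*=\bar\beta$. In the Sylvester model, $\beta^*=\bar\beta$ if and only if $\bar\beta=0$.
\end{proposition}
The derivation is in Appendix~\ref{app:target}.

\section{Large Sample Properties}\label{sec:main}
Let $\cA$ be the support of $\beta^*$, let $q_k$ count its elements in mode $k$, and let $q=\sum_kq_k$. The population Hessian is $H_{ef}=\ip{E_e}{E_f}_\Sigma$. For $e\notin\cA$ define the row vector $h_e=H_{e\cA}H_{\cA\cA}^{-1}$. We write the penalties as
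\begin{equation}\label{eq:lambda}
\lambda_k=t_k\,d_k\sqrt{\frac{m_k\log p}{N}},\qquad \rho=\frac{\max_kt_k}{\min_kt_k}.
\end{equation}

\noindent\textbf{(A1 - Subgaussianity)} For some $c>0$ and all $a\in\R^p$, $\E e^{a^Tx}\le e^{c\,a^T\Sigma a}$.

\smallskip\noindent\textbf{(A2 - Bounded eigenvalues)} For some $\Lambda\ge1$, $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$ and $\|M^*\|\le\Lambda$.

\smallskip\noindent\textbf{(A3 - Incoherence condition)} For some $\delta\in[0,1)$ and all $e\notin\cA$,
\[
|h_e\zeta|\le\delta\lambda_e,\qquad\text{where }\zeta=(\lambda_f\sign\beta_f^*)_{f\in\cA}.
\]

If $M^*=\bar M$, the bound on $M^*$ follows in either model from the bound on $\Sigma$. WJH print their incoherence condition for edges, where its left side equals $1$, so we read it as a condition on non-edges. It is imposed on each mode separately. It agrees with (A3) when $K=1$, and whenever the blocks of $H$ between different modes vanish. Their proof omits those blocks.

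We prove two results:
\begin{enumerate}
\item Theorem~\ref{thm:main} is the corrected form of the main theorem of WJH.
\item Theorem~\ref{thm:lik} recovers the true parameter of the Sylvester model by changing the objective.
\end{enumerate}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $\eta>0$. There is a constant $C=C(c,\Lambda,\eta)$ such that, if
\begin{equation}\label{eq:size}
N\ge C\rho^2(q+1)\log p\qquad\text{and}\qquad t_k\ge C/\sqrt{m_k}\ \text{ for all }k,
\end{equation}
then the following hold with probability at least $1-3p^{-\eta}$.
\begin{itemize}
\item[(i)] Problem \eqref{eq:obj} has a global minimizer.
\item[(ii)] (Estimation consistency) Every minimizer $\hat\beta$ satisfies
\[
\|\hat\beta-\beta^*\|_2\le r:=2\Lambda\Big(\sum_k\frac{q_k\lambda_k^2}{d\,d_k}\Big)^{1/2}
\le\frac{2\Lambda}{d}\sqrt K\max_k\sqrt{q_k}\,\lambda_k .
\]
\item[(iii)] (Sign consistency) Suppose also that (A3) holds, that $t_k\ge C\sqrt K/(1-\delta)$ for all $k$, and that $|\beta_e^*|\ge2r$ for all $e\in\cA$. Then every minimizer satisfies $\sign\hat\beta=\sign\beta^*$.
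\end{itemize}
\end{theorem}

\noindent\textbf{Remark:}
Since $d\ge2^{K-1}\ge\sqrt K$, we have $r\le2\Lambda\max_k\sqrt{q_k}\lambda_k$. So (ii) implies the error inequality of WJH, and their signal strength condition implies ours, both with the constant $2\Lambda$. For bounded $K$ and $\rho$, our sample size drops the factor $m_k$ from their $\max_kq_km_k\log p$. We do not need $p=O(N^\kappa)$, and (ii) does not need incoherence.

For constant $t_k$, the penalty \eqref{eq:lambda} is their $\sqrt{m_k\log p/N}$ multiplied by the number $d_k$ of fibers, and $r$ has order $(q\max_km_k\log p/N)^{1/2}$. This is within their rate $(K\max_kq_km_k\log p/N)^{1/2}$ when the $m_k$, or the $q_k$, are comparable. Otherwise it can be larger. The factor $d_k$ is immaterial if $K=1$ or $p$ is bounded. If $K\ge2$ and $p\to\infty$, their penalty is too small, by Example~\ref{ex:penalty}.

\medskip
By Proposition~\ref{prop:target}, Theorem~\ref{thm:main} is a statement about the true parameter in the KS model. For the Sylvester model, consider instead the penalized Gaussian likelihood
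\begin{equation}\label{eq:lik}
\min_{\beta:\,M(\beta)\succ0}\ -\log\det M(\beta)+\tfrac12\ip{M(\beta)}{M(\beta)}_S+\sum_e\lambda_e|\beta_e| .
\end{equation}
The SyGlasso is obtained from this convex problem by putting $\log\det W$ in place of $\log\det M(\beta)$ and dropping the constraint.

\begin{theorem}\label{thm:lik}
In the Sylvester model, define $q_k$, $q$ and $r$ from $\bar\beta$ in place of $\beta^*$. Assume (A1), $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$ and \eqref{eq:size}. Then \eqref{eq:lik} has a minimizer, and with probability at least $1-3p^{-\eta}$ every minimizer satisfies $\|\hat\beta-\bar\beta\|_2\le r$. If all nonzero entries of $\bar\beta$ exceed $2r$ in modulus, then on this event the vector with entries $\hat\beta_e\mathbf 1\{|\hat\beta_e|>r\}$ has the signs of $\bar\beta$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}.

\section{Analytical Illustrations}\label{sec:examples}
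Each example below isolates one of the three corrections. The computations are in Appendix~\ref{app:examples}. Let $G$ be the sum of $E_e$ over the edges $12,23,34,41$ of a four-cycle in mode~1, and let $D$ be the sum over its chords $13,24$.

\begin{example}[The target]\label{ex:bias}
Fix $K\ge1$, and let $m_k=m\to\infty$ and $N=m^2$. Take Gaussian data from the Sylvester model with $\bar M=I+G/4$. The hypotheses of WJH hold, with incoherence constant $4/5$. Let the penalties satisfy $\lambda_1=o(d_1)$, which includes both their choice and \eqref{eq:lambda} with constant $t_k$. With probability tending to one, every minimizer of \eqref{eq:obj} has
\[
\|\hat\beta-\bar\beta\|_2\ge1/10\qquad\text{and}\qquad\sign\hat\beta\ne\sign\bar\beta .
\]
Their theorem asserts an error tending to zero and correct signs.
\end{example}

\begin{example}[The penalty]\label{ex:penalty}
Let $K\ge2$, $p\to\infty$, $N=p$ and $\Sigma=\bar M=I$, so that $\beta^*=\bar\beta=0$. There is a distribution satisfying (A1) such that, whenever $\lambda_k=O(\sqrt{m_k\log p/N})$ for all $k$, the probability that $0$ solves \eqref{eq:obj} tends to zero. The theorem of WJH asserts $\hat\beta=0$. Since there are no edges, this example satisfies their incoherence condition even as printed.
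\end{example}

\begin{example}[The incoherence condition]\label{ex:joint}
Let $(m_1,m_2)=(4,2)$, and let $F$ be the matrix of the only edge in mode~2. Take Gaussian data from the KS model with $\bar M=4I+G+F$, so that $\beta^*=\bar\beta$. Incoherence holds in each mode separately, with constant $13/22$. Let $t_1$ be a large constant and $\lambda_2=74\lambda_1$. For large $N$, with probability at least $1-3p^{-\eta}$, no minimizer has the correct signs.
\end{example}

\section{Discussion}
With known diagonal, the SyGlasso is a lasso in a space of matrices, and its consistency for the population minimizer follows from two uses of its optimality conditions. That minimizer is the true parameter in the KS model. In the Sylvester model the off-diagonal part of the log-determinant is what centers the score, so it cannot be discarded.

We leave three questions open. We have not treated an estimated diagonal. We have not proved sign recovery for \eqref{eq:lik} without thresholding. Finally, we do not claim that the penalty level in Theorem~\ref{thm:main}(iii) is optimal. For Gaussian data, averaging over fibers should allow a smaller one.

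\appendix
\section*{Appendix}
\begin{itemize}
\item[] \textbf{A} derives Proposition~\ref{prop:target}.
\item[] \textbf{B} proves the theorems of Section~\ref{sec:main}.
\item[] \textbf{C} verifies the examples of Section~\ref{sec:examples}.
\end{itemize}

\section{Derivation of the Population Target}\label{app:target}
In the KS model, $\ip{E_e}{\bar M}_\Sigma=\tr E_e=0$, so $\bar M$ satisfies \eqref{eq:pop}. In the Sylvester model, $\ip{E_e}{\bar M}_\Sigma=\tr(E_e\bar M^{-1})$, which vanishes if $\bar\beta=0$. If $\bar\beta\ne0$, then $P=W^{-1/2}\bar MW^{-1/2}$ is positive definite, has trace $p$, and differs from $I$. Hence
\[
\sum_e\bar\beta_e\ip{E_e}{\bar M}_\Sigma=\tr\big((\bar M-W)\bar M^{-1}\big)=2p-\tr(P+P^{-1})<0,
\]
and $\bar M$ does not satisfy \eqref{eq:pop}. \qed

\section{Proofs of Main Theorems}\label{app:proofs}
We use the following textbook facts \citep[Sections~2.5--2.8 and~4.2]{vershynin}, where $\psi_2$ and $\psi_1$ denote the subgaussian and subexponential norms and $C_0$ is an absolute constant.
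\begin{itemize}
\item If $\E e^{tY}\le e^{b^2t^2}$ for all $t$, then $\|Y\|_{\psi_2}\le C_0b$. Also $\|YZ-\E YZ\|_{\psi_1}\le C_0\|Y\|_{\psi_2}\|Z\|_{\psi_2}$, with no independence required.
\item (Bernstein) For $0<\tau\le1$, the average of $N$ independent centered variables of $\psi_1$ norm at most $b$ exceeds $\tau b$ in modulus with probability at most $2e^{-N\tau^2/C_0}$.
\item The unit ball of $\R^s$ contains a $\frac12$-net with at most $5^s$ points.
\end{itemize}

Write $\xi(U,V)=\ip UV_S-\ip UV_\Sigma$ for the sampling error. For $e\notin\cA$, let
\[
R_e=E_e-\sum_{f\in\cA}(h_e)_fE_f .
\]
This deterministic matrix is the component of $E_e$ orthogonal to $\{E_f:f\in\cA\}$ under $\ip\cdot\cdot_\Sigma$. Projections do not increase norms, so (A2) gives $\|R_e\|_F\le\Lambda w_e$.

\begin{lemma}[Noise]\label{lem:noise}
Assume (A1) and (A2). There is $c_0=c_0(c,\Lambda)>0$ such that, for fixed symmetric $U,V$ and $0<\tau\le1$,
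\begin{equation}\label{eq:bern}
\Pr\big(|\xi(U,V)|>\tau\|UV\|_*\big)\le2e^{-c_0N\tau^2}.
\end{equation}
If $\epsilon:=\sqrt{(\eta+4)\log p/(c_0N)}\le1$, then with probability at least $1-2p^{-\eta}$, for every $V$ among the $E_e$ and $R_e$ and every vector $u$,
\begin{equation}\label{eq:noise}
|\xi(V,M^*)|\le\epsilon\Lambda\|V\|_*,\qquad
|\xi(V,B(u))|\le\epsilon\sqrt{2Kp}\,\|V\|_F\|u\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
A singular value decomposition gives $x^TUVx=\sum_j\sigma_j(a_j^Tx)(b_j^Tx)$, with unit vectors $a_j,b_j$ and $\sum_j\sigma_j=\|UV\|_*$. By (A1), (A2) and the triangle inequality, this variable has $\psi_1$ norm at most $C_0^3c\Lambda\|UV\|_*$ after centering. Since $\xi(U,V)$ is the average of $N$ centered copies of it, Bernstein's inequality gives \eqref{eq:bern}.

Apply \eqref{eq:bern} with $\tau=\epsilon$ to the at most $p^4$ pairs formed from $M^*$, the $E_e$ and the $R_e$. This gives the first bound in \eqref{eq:noise}, and also $|\xi(V,B(u))|\le\epsilon\sum_f|u_f|\,\|VE_f\|_*$. For $f$ in mode $k$, the matrix $VE_f$ has rank at most $2d_k$. So by \eqref{eq:kron},
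\[
\sum_f\|VE_f\|_*^2\le\sum_k2d_k\sum_{f\text{ in mode }k}\|VE_f\|_F^2
=\sum_k2d_k(m_k-1)\|V\|_F^2\le2Kp\|V\|_F^2 .
\]
The Cauchy--Schwarz inequality gives the second bound.
\end{proof}

\begin{lemma}[Curvature]\label{lem:curv}
Assume (A1) and (A2). Let $s\ge1$ be an integer and $N\ge C_1s\log p$, with $C_1=C_1(c,\Lambda,\eta)$ large. With probability at least $1-p^{-\eta}$, every $u$ with $\sum_ew_e|u_e|\le\sqrt s\,\|B(u)\|_F$ satisfies
\[
\ip{B(u)}{B(u)}_S\ge\|B(u)\|_F^2/(2\Lambda).
\]
\end{lemma}

\begin{proof}
Use the coordinates $v_e=w_eu_e$, so that $\|B(u)\|_F=\|v\|_2$, and write $\Xi(v,v')=\xi(B(u),B(u'))$. By (A2) it suffices to show $|\Xi(v,v)|\le1/(2\Lambda)$ when $\|v\|_2=1$ and $\|v\|_1\le\sqrt s$.

The set $T$ of $s$-sparse vectors of norm at most $1$ is a union of at most $p^{2s}$ balls of dimension at most $s$. Let $\cN$ be the union of their $\frac12$-nets, so $|\cN|\le(5p^2)^s$. Successive approximation writes each point of $T$ as $\sum_{j\ge0}2^{-j}v_j$ with $v_j\in\cN$. Thus $T\subset2\conv\cN$.

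Sort the entries of $v$ by decreasing modulus and cut them into blocks of length $s$. Each block after the first has $\ell_2$ norm at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block. The $\ell_2$ norms of the blocks therefore sum to at most $2$, and $v\in2\conv T\subset4\conv\cN$.

Since $\|UV\|_*\le\|U\|_F\|V\|_F$, inequality \eqref{eq:bern} gives $|\Xi|\le1/(32\Lambda)$ on $\cN\times\cN$, except with probability $2(5p^2)^{2s}e^{-c_0N/(32\Lambda)^2}\le p^{-\eta}$. Bilinearity then gives $|\Xi(v,v)|\le16/(32\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss is continuous and nonnegative and the penalty is coercive, which proves (i). For large $C$, condition \eqref{eq:size} lets us apply both lemmas with $s=\lceil16\rho^2(q+1)\rceil$. We work on the intersection of their events.

Let $\hat\beta$ be any minimizer. Put $u=\hat\beta-\beta^*$, $B=B(u)$ and $\hat M=M^*+B$. The optimality conditions say that $z_e:=-\ip{E_e}{\hat M}_S$ satisfies
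\begin{equation}\label{eq:kkt}
|z_e|\le\lambda_e,\qquad z_e\hat\beta_e=\lambda_e|\hat\beta_e| .
\end{equation}

\emph{Proof of (ii).} By \eqref{eq:pop},
\begin{equation}\label{eq:test}
\ip BB_S=-\sum_eu_e\big(z_e+\xi(E_e,M^*)\big).
\end{equation}
By \eqref{eq:noise} and \eqref{eq:size}, $|\xi(E_e,M^*)|\le2d_k\Lambda\epsilon\le\lambda_e/2$ for $e$ in mode $k$. By \eqref{eq:kkt}, $-u_ez_e$ is at most $\lambda_e|u_e|$ on $\cA$ and equals $-\lambda_e|u_e|$ off $\cA$. Hence
\begin{equation}\label{eq:basic}
\ip BB_S+\frac12\sum_e\lambda_e|u_e|\le2\sum_{e\in\cA}\lambda_e|u_e|\le2\gamma\|B\|_F,
\qquad\gamma^2:=\sum_{e\in\cA}\frac{\lambda_e^2}{w_e^2}=\sum_k\frac{q_k\lambda_k^2}{2d_k}.
\end{equation}
The ratios $\lambda_e/w_e=t_k\sqrt{p\log p/(2N)}$ differ by a factor of at most $\rho$. As $\ip BB_S\ge0$, inequality \eqref{eq:basic} gives $\sum_ew_e|u_e|\le4\rho\sqrt q\,\|B\|_F$. So Lemma~\ref{lem:curv} applies, and \eqref{eq:basic} yields $\|B\|_F\le4\Lambda\gamma$. By \eqref{eq:kron}, $\|u\|_2\le4\Lambda\gamma/\sqrt{2d}=r$.

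\emph{Proof of (iii).} By (ii) and the signal strength condition, $\hat\beta$ has the correct signs on $\cA$, so $z_\cA=\zeta$. Moreover $\|u\|_2\le r\le\Lambda$: either $\cA$ is empty and $r=0$, or $r\le|\beta_f^*|\le\|M^*\|$ for some $f\in\cA$.

Let $e\notin\cA$ lie in mode $k$. From \eqref{eq:noise}, $\|R_e\|_*\le\sqrt p\,\|R_e\|_F$ and $\|R_e\|_F\le\Lambda w_e$,
\begin{equation}\label{eq:small}
|\xi(R_e,\hat M)|\le\epsilon\sqrt p\,\Lambda^2w_e\big(1+\sqrt{2K}\big)
\le4\Lambda^2\sqrt K\,\epsilon\,d_k\sqrt{m_k}<(1-\delta)\lambda_e ,
\end{equation}
where the last step uses $t_k\ge C\sqrt K/(1-\delta)$. By the definitions of $R_e$ and $z$,
\begin{equation}\label{eq:resid}
\ip{R_e}{\hat M}_\Sigma=-z_e+h_e\zeta-\xi(R_e,\hat M).
\end{equation}
Put $R=\sum_{e\notin\cA}\hat\beta_eR_e$. The difference $\hat M-R$ is $M^*$ plus a combination of the $E_f$, $f\in\cA$. Under $\ip\cdot\cdot_\Sigma$, the matrix $R$ is orthogonal to $M^*$ by \eqref{eq:pop} and to these $E_f$ by construction. Therefore \eqref{eq:resid}, \eqref{eq:kkt} and (A3) give
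\[
0\le\ip RR_\Sigma=\ip R{\hat M}_\Sigma
\le\sum_{e\notin\cA}|\hat\beta_e|\Big(-\lambda_e+\delta\lambda_e+|\xi(R_e,\hat M)|\Big).
\]
Every bracket is negative by \eqref{eq:small}. Hence $\hat\beta_e=0$ for all $e\notin\cA$.
\end{proof}

\noindent\textbf{Remark:}
The corrected forms of Theorems~3.1 and~3.2 of WJH, which concern the problem restricted to $\cA$, are by-products. The proof of (ii) applies unchanged to a restricted minimizer, because $u$ then vanishes off $\cA$. Under the hypotheses of (iii), the left side of \eqref{eq:resid} is zero for such a minimizer, so $|z_e|<\lambda_e$ for all $e\notin\cA$.

\begin{proof}[Proof of Theorem~\ref{thm:lik}]
The feasible set contains $0$ and is bounded, since the diagonal is fixed. The objective tends to infinity at its boundary, so a minimizer exists. The two lemmas do not use \eqref{eq:pop}, and $\|\bar M\|\le\sqrt\Lambda\le\Lambda$, so they hold with $\bar M$ in place of $M^*$.

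Put $u=\hat\beta-\bar\beta$, $B=B(u)$ and $\hat M=\bar M+B$. Now \eqref{eq:kkt} holds for $z_e=\tr(E_e\hat M^{-1})-\ip{E_e}{\hat M}_S$. We have $\ip{E_e}{\bar M}_\Sigma=\tr(E_e\bar M^{-1})$ and $\bar M^{-1}-\hat M^{-1}=\bar M^{-1}B\hat M^{-1}$. So \eqref{eq:test} becomes
\[
\ip BB_S+\tr(B\bar M^{-1}B\hat M^{-1})=-\sum_eu_e\big(z_e+\xi(E_e,\bar M)\big).
\]
The new term is nonnegative. Thus \eqref{eq:basic} and $\|u\|_2\le r$ follow as before. In particular $|\hat\beta_e|\le r$ where $\bar\beta_e=0$. Where $|\bar\beta_e|>2r$, we have $|\hat\beta_e|>r$ with the correct sign.
\end{proof}

\section{Precision Matrices in the Examples}\label{app:examples}
On the four vertices of the cycle, $G$ has eigenvalues $2,0,0,-2$, and $D=G^2/2-I$ has corresponding eigenvalues $1,-1,-1,1$. In Examples~\ref{ex:bias} and~\ref{ex:joint}, $\Sigma$ is invariant under rotation of the cycle. The all-ones sign vector is then an eigenvector of the Hessian block of the four edges. So the mode-1 incoherence quantity at either chord is
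\begin{equation}\label{eq:modewise}
\frac{\frac12|\ip DG_\Sigma|}{\frac14\ip GG_\Sigma}.
\end{equation}

\medskip\noindent\textbf{Example~\ref{ex:bias}.}
The eigenvalues of $\bar M$ lie in $[1/2,3/2]$. For $K\ge2$, positive definite factors are obtained by giving $\bar\Psi_1$ the diagonal $3/4$ and sharing the remaining $1/4$ among the other modes.

Call the multi-indices with $i_1\le4$ the block. The matrix $\bar M^2$ equals $\frac98I+\frac12G+\frac18D$ on the block and $I$ off it. It follows that
\[
M^*=I+\tfrac49G+\tfrac19D .
\]
Indeed, this matrix has diagonal $W=I$, and its product with $\Sigma$ is diagonal, which gives \eqref{eq:pop}. So $\beta^*$ equals $1/9$ on the chords, where $\bar\beta$ is zero. Conditions (A1) and (A2) hold with $c=1/2$ and $\Lambda=4$.

Let $\cJ$ consist of the four edges and the two chords. For $e\in\cJ$ and $f\notin\cJ$, the matrices $\Sigma E_e$ and $E_f$ have disjoint supports, so $H_{ef}=0$. Incoherence at $\bar\beta$ therefore only concerns the chords. The matrix $\Sigma$ has eigenvalues $4/9$ and $4$ where $G$ has eigenvalues $2$ and $-2$, so \eqref{eq:modewise} equals $(4-\frac49)/(4+\frac49)=4/5$. Also $p=N^{K/2}$ and $m\log p/N\to0$, while the signal $1/4$ is fixed. Thus the growth and signal conditions of WJH hold.

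Let $u=\hat\beta-\beta^*$. For $e\in\cJ$, equation \eqref{eq:pop} gives $(H_{\cJ\cJ}u_\cJ)_e=-z_e-\xi(E_e,\hat M)$. Moreover $H_{\cJ\cJ}\succeq(2d_1/\Lambda)I$. On the event of Lemma~\ref{lem:noise},
\[
\|u_\cJ\|_2\le\frac{\sqrt6\,\Lambda}{2}\Big(\frac{\lambda_1}{d_1}+2\Lambda\epsilon+2\epsilon\sqrt{Km}\,\|u\|_2\Big)=o(1)\,(1+\|u\|_2).
\]
Suppose that $\|\hat\beta-\bar\beta\|_2<1/10$ or that $\sign\hat\beta=\sign\bar\beta$. In either case $\|u_{\cJ^c}\|_2<1/10$, and the chord entries of $\hat\beta$ are below $1/10$. The display then gives $\|u_\cJ\|_2=o(1)$. So the chord entries tend to $1/9$, a contradiction.

\medskip\noindent\textbf{Example~\ref{ex:penalty}.}
Let mode~1 be the smallest, so that $m_1\le\sqrt p\le d_1$, and fix an index $f$ in it. Draw a uniform sign $\sigma$, and then draw $x$ from the centered Gaussian law with covariance $I+\sigma E_f/2$. Then $\Sigma=I$, each coordinate of $x$ is standard normal, and (A1) holds with $c=3/4$.

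The variable $Y=x^TE_fx$ is centered and $\E(Y\mid\sigma)=\sigma d_1$, so its variance is at least $d_1^2$. The proof of Lemma~\ref{lem:noise} gives $\|Y\|_{\psi_1}=O(d_1)$, hence $\E|Y|^3=O(d_1^3)$. By \eqref{eq:kkt}, zero can be a minimizer only if $|N^{-1}\sum_iY_i|\le\lambda_1$. By the Berry--Esseen theorem, the distribution function of the standardized sum is uniformly within $O(N^{-1/2})$ of the standard normal one. So this event has probability
\[
O\big(\lambda_1\sqrt N/d_1+N^{-1/2}\big)=O\big(p^{-1/4}\sqrt{\log p}\big)\to0 .
\]

\medskip\noindent\textbf{Example~\ref{ex:joint}.}
The factors are positive definite if their diagonals are $5/2$ and $3/2$. The matrices $G$, $D$, $F$ and $\Sigma=(4I+G+F)^{-1}$ commute. Summing over their common eigenvectors gives
\[
105\big(\ip GG_\Sigma,\ip GF_\Sigma,\ip FF_\Sigma,\ip DG_\Sigma,\ip DF_\Sigma\big)=(704,\,128,\,288,\,-208,\,-48).
\]
So \eqref{eq:modewise} equals $13/22$, and mode~2 has no non-edge. By rotation invariance, $H_{\cA\cA}^{-1}\zeta$ is constant on the cycle. At a chord $e$ we therefore get
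\[
h_e\zeta=\begin{pmatrix}-104&-24\end{pmatrix}
\begin{pmatrix}704&128\\128&288\end{pmatrix}^{-1}
\begin{pmatrix}4\lambda_1\\ \lambda_2\end{pmatrix}
=-\frac{30\lambda_1+\lambda_2}{52}=-2\lambda_1 .
\]
For large $t_1$ and $N$, Theorem~\ref{thm:main}(ii) gives $\|u\|_2\le\Lambda$. On the same event, \eqref{eq:small} holds with $\delta=0$, since its derivation does not use (A3). If $\hat\beta$ had the correct signs, \eqref{eq:resid} would hold with left side zero. This would give $|z_e|>2\lambda_1-\lambda_1=\lambda_1$, contradicting \eqref{eq:kkt}.

\end{document}
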